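\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\convL}{\stackrel{\mathcal{L}}{\longrightarrow}}
\newcommand{\dequ}{\stackrel{d}{=}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the chi-squared-type limit in general linear hypothesis testing for multivariate functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean functions of multivariate functional data are often compared by integrating a pointwise test statistic over time. For general linear hypotheses under heteroscedasticity, Zhu (2023) identified the asymptotic null distribution of such a statistic as a chi-squared-type mixture and computed its first three cumulants. That proof rests on a functional central limit theorem and a representation of the squared norm of a Gaussian process. In this study, we derive the whole theorem from the central limit theorem for i.i.d.\ real random variables. We project the standardized contrast process onto an independent Gaussian noise. Given the data, the variance of the projection is the statistic. Given the noise, it is the mixture. Computing one characteristic function in both ways proves the limit theorem, with no tightness argument and no limiting process. Only pointwise second moments are needed.
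\end{abstract}

\section{Introduction}\label{sec:intro}

Many studies record several curves on each subject, such as the temperature and rainfall at a weather station or the default probabilities of several sectors of an economy. A basic question about such multivariate functional data (MFD) is whether the mean functions of different groups satisfy given linear relations. Tests of this kind are commonly calibrated by a weighted sum of independent chi-squared variables, known as a $\chi^2$-type mixture. Our aim is to obtain this limit law by elementary means.

To fix the model, let $\calT=[a,b]$ be a finite interval with $a<b$, and consider $k$ independent samples of $\mathbb{R}^p$-valued processes,
\begin{equation}\label{eq:samples}
 y_{i1}(t),\ldots,y_{in_i}(t),\quad t\in\calT,\quad i=1,\ldots,k.
\end{equation}
The members of the $i$-th sample are independent and identically distributed (i.i.d.), with mean function $\eta_i(t)$ and $p\times p$ covariance function $\Gamma_i(s,t)$. Write $M(t)=[\eta_1(t),\ldots,\eta_k(t)]^\top$. For a given $q\times k$ matrix $G$ of rank $q$, the general linear hypothesis testing (GLHT) problem concerns
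\begin{equation}\label{eq:H0}
 H_0:\ GM(t)=0\quad\text{for all }t\in\calT.
\end{equation}

Several special cases of (\ref{eq:H0}) were treated first. For $p=1$, \citet{ZL14} tested equality of the means by integrating the pointwise $F$-statistic. For $p>1$, \citet{QCZ21} studied two samples, and \citet{ZZC22,ZZC24} studied $k$ samples with equal and with unequal covariance functions. \citet{Zhu23} then dealt with a general $G$. The main result of that paper, its Theorem~1, gives the limiting $\chi^2$-type mixture and its first three cumulants. The proof writes the statistic as the squared norm of a process, applies a functional central limit theorem (CLT), and finds the law of the squared norm of the Gaussian limit from Lemma~3 of \citet{ZZC24}.

Two other routes to such mixtures are in common use. The first keeps finitely many eigendirections, applies the multivariate CLT, and controls the remainder uniformly in the sample size so that two limits can be exchanged. This is the classical treatment of degenerate $U$-statistics \citep[Section~5.5.2]{Ser80}. The most concise version for squared norms that we know is Theorem~1 of \citet{FR22}. The second route replaces the summands by Gaussian random elements; see \citet[Lemma~16]{MD26} for a recent version under fourth moments.

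In this article, we reduce the problem to a single real random variable. Write the statistic as $\|z_n\|^2$, take i.i.d.\ $N(0,1)$ variables $g_1,g_2,\ldots$ independent of the data, and form $W(z_n)=\sum_r g_r\langle z_n,e_r\rangle$ in an orthonormal basis $(e_r)$. The proof rests on three observations. Firstly, given the data, $W(z_n)$ is exactly normal with variance $\|z_n\|^2$. Its characteristic function is therefore the Laplace transform of the statistic. Secondly, given the $g_r$, it is a sum of independent real variables, and its variance is the required $\chi^2$-type mixture. The scalar CLT thus proves convergence and identifies the limit at once. Thirdly, the standardization fixes the second moment of $z_n(t)$ at $p$. This supplies all the integrability we need, and it controls the dependence of the standardization on the sample sizes.

The Gaussian identity behind the first observation is classical \citep{Sch38}, and physicists know it as the Hubbard--Stratonovich transformation. Evaluating one expectation in two orders is the device used in the probabilistic proofs of Schoenberg's theorem by \citet{Kel70} and \citet{Kin72}; see the exposition of \citet{Kho05}. Auxiliary normal sequences appear in work on Edgeworth expansions in Hilbert space \citep{NC93}, and normal scale mixtures are familiar from the study of random projections \citep{DZ11}. The squared-norm representation and the trace identity in the third observation are taken from \citet{Zhu23}, where the latter serves to compute the mean. Our contribution is the short proof obtained by combining these ideas.

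Section~\ref{sec:main} states the theorem, and Section~\ref{sec:conc} compares the proof with the earlier ones. The complete proof is in the Appendix.

\section{Main Results}\label{sec:main}

\subsection{Test Statistic}

Let $x_{ij}(t)=y_{ij}(t)-\eta_i(t)$ and $\bar x_i(t)=n_i^{-1}\sum_{j=1}^{n_i}x_{ij}(t)$, and put $X(t)=[\bar x_1(t),\ldots,\bar x_k(t)]^\top$. Define
\[
 D=\diag(1/n_1,\ldots,1/n_k),\qquad H=(h_{ij})=G^\top(GDG^\top)^{-1}G,\qquad
 \Omega_n(t)=\sum_{i=1}^k\frac{h_{ii}}{n_i}\Gamma_i(t,t).
\]
Theorem~1 of \citet{Zhu23} concerns
\begin{equation}\label{eq:stat}
 T_{n,0}^*=\int_{\calT}\tr\big[X(t)^\top HX(t)\,\Omega_n^{-1}(t)\big]\,dt.
\end{equation}
This is the global test statistic of that paper under $H_0$, with the true $\Omega_n(t)$ in place of its estimator. So that (\ref{eq:stat}) is defined, we take the processes to be jointly measurable with finite second moments at each $t$, and $\Omega_n(t)$ to be invertible for almost every $t$. The exceptional null set is ignored below.

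Note that $h_{ii}>0$ unless the $i$-th column of $G$ vanishes. In that case the $i$-th sample plays no part, and we omit it from all sums. Hence $\Omega_n(t)$ is a combination of fixed nonnegative definite matrices with positive coefficients, and its null space does not depend on these coefficients. It therefore stays invertible when $n_1,\ldots,n_k$ are replaced by any positive real numbers.

\subsection{Asymptotic Null Distribution}

Let $n=n_1+\cdots+n_k$ and $n_{\min}=\min_i n_i$. We write $\convL$ for convergence in distribution, $\dequ$ for equality in distribution, $\otimes$ for the Kronecker product and $\calK_m$ for the $m$-th cumulant. The conditions are numbered as in \citet{Zhu23}.
\begin{enumerate}
\item[C1.] The entries of each $\eta_i$ and $\Gamma_i$ are square integrable on $\calT$ and $\calT^2$, respectively.
\item[C2.] For each $i$, $n_i/n\to\tau_i\in(0,1)$ as $n_{\min}\to\infty$.
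\item[C3.] The processes $x_{ij}$ are independent, and for each $i$ they have a common law that does not depend on the sample sizes.
\end{enumerate}
With $C=[(GDG^\top)^{-1/2}G]\otimes I_p$, set
\[
 \Gamma_i^*(s,t)=\Omega_n^{-1/2}(s)\Gamma_i(s,t)\Omega_n^{-1/2}(t)/n_i,\qquad
 \Sigma_n(s,t)=C\diag[\Gamma_1^*(s,t),\ldots,\Gamma_k^*(s,t)]C^\top.
\]
A subscript $\tau$ in place of $n$ means that every $n_i$ in the definition, including those in $D$, is replaced by $\tau_i$. Let $\lambda_{nr}$ and $\lambda_{\tau r}$, $r\ge1$, be the eigenvalues of the integral operators with kernels $\Sigma_n$ and $\Sigma_\tau$. For i.i.d.\ $\chi_1^2$ variables $A_1,A_2,\ldots$, put
\[
 Q_n=\sum_{r=1}^\infty\lambda_{nr}A_r,\qquad Q_\tau=\sum_{r=1}^\infty\lambda_{\tau r}A_r .
\]
The order of the eigenvalues does not affect these laws. Finally, for matrix kernels $K_1,\ldots,K_m$, write
\[
 \tr(K_1\cdots K_m)=\int_{\calT^m}\tr[K_1(t_1,t_2)K_2(t_2,t_3)\cdots K_m(t_m,t_1)]\,dt_1\cdots dt_m .
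\]

\begin{theorem}\label{thm:main}
Under Conditions C2 and C3, as $n_{\min}\to\infty$,
\begin{equation}\label{eq:limit}
 T_{n,0}^*\convL Q_\tau\qquad\text{and}\qquad
 \sup_{x\in\mathbb{R}}\big|\Pr(T_{n,0}^*\le x)-\Pr(Q_n\le x)\big|\to0 .
\end{equation}
Moreover, for all sample sizes,
\begin{equation}\label{eq:cumulants}
\begin{gathered}
 \calK_1(Q_n)=(b-a)p,\qquad \calK_2(Q_n)=2\sum_{i,j}h_{ij}^2\tr(\Gamma_i^*\Gamma_j^*),\\
 \calK_3(Q_n)=8\sum_{i,j,\ell}h_{ij}h_{j\ell}h_{\ell i}\tr(\Gamma_i^*\Gamma_j^*\Gamma_\ell^*).
\end{gathered}
\end{equation}
The same formulas, with each $n_i$ replaced by $\tau_i$, give the cumulants of $Q_\tau$.
\end{theorem}

\begin{remark}
The limit called $T_0^*$ in \citet{Zhu23} is defined through $\Sigma_n$, so it still depends on the sample sizes. The statement there can be read either as convergence to $Q_\tau$ or as approximation by $Q_n$, and (\ref{eq:limit}) covers both readings. Also, Condition C3 is worded there as requiring all the $x_{ij}$ to be i.i.d. Our version includes that case and allows the groups to have different laws, as the heteroscedastic model intends.
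\end{remark}

\begin{remark}
Condition C1 is not used. Nor do we assume that $\Omega_n^{-1}(t)$ is bounded in $t$, which would exclude Brownian motion on $[0,1]$.
\end{remark}

\section{Concluding Remarks}\label{sec:conc}

We have derived the null limit theorem for the GLHT problem for MFD from the one-dimensional i.i.d.\ CLT. Steps 1 and 3 of the proof deal with the standardization and the cumulants, which any proof must do. The limit theorem itself is Step 2, where one conditioning argument replaces both the functional CLT and the Gaussian squared-norm lemma used by \citet{Zhu23}.

The truncation proof also avoids quoting a functional CLT. However, it needs the multivariate CLT, a tail bound uniform in $n$, and a theorem on exchanging the two limits. Here the eigenfunctions serve only to compute moments of one fixed random element, and the limit in $n$ is taken under an expectation whose integrand has modulus at most one. In contrast to the replacement proof, no Gaussian elements are constructed and no Taylor remainders are estimated.

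The argument uses the fact that the statistic is a squared Hilbert norm, so it does not apply to supremum-type tests. Like the theorem it reproves, it concerns $T_{n,0}^*$. The estimation of $\Omega_n(t)$ and the power of the test are separate questions, which we have not revisited.

\appendix
\section{Technical Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Beyond basic measure-theoretic probability, we use three textbook facts. For the first two, see \citet[Chapters VIII, XIII and XV]{Fel71}.
\begin{enumerate}
\item[F1.] (Scalar CLT.) If $U_1,U_2,\ldots$ are i.i.d.\ real variables with mean $0$ and variance $v<\infty$, then $\E\exp(\ii u\,m^{-1/2}\sum_{j\le m}U_j)\to e^{-u^2v/2}$ for every real $u$.
\item[F2.] (Continuity theorem.) If $U_n,U\ge0$ and $\E e^{-sU_n}\to\E e^{-sU}$ for every $s>0$, then $U_n\convL U$.
\item[F3.] (Spectral theorem.) A nonnegative self-adjoint operator with finite trace on a separable Hilbert space has an orthonormal basis of eigenvectors.
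\end{enumerate}

Let $\calH=L^2(\calT;\mathbb{R}^{qp})$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $|\cdot|$ be the Euclidean norm. Fix an orthonormal basis $(e_r)$ of $\calH$ and a sequence $g=(g_r)$ of i.i.d.\ $N(0,1)$ variables independent of the data. For $f\in\calH$, put
\[
 W(f)=\sum_{r=1}^\infty g_r\langle f,e_r\rangle .
\]
The terms are independent centered normal variables with total variance $\|f\|^2$. Hence the series converges almost surely and $W(f)\sim N(0,\|f\|^2)$. Setting it to zero where it diverges makes it a measurable function of $(f,g)$. By Fubini's theorem, the series also converges almost surely when $f$ is random and independent of $g$, so $W$ is almost surely linear on such arguments.

\begin{lemma}\label{lem:W}
Let $z$ be a centered random element of $\calH$, independent of $g$, with $\E\|z\|^2<\infty$. Let $\lambda_1,\lambda_2,\ldots$ be the eigenvalues of its covariance operator. Then
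\begin{enumerate}
\item[(a)] $\E W(z)^2=\E\|z\|^2$, and $\E e^{\ii uW(z)}=\E e^{-u^2\|z\|^2/2}$ for every real $u$;
\item[(b)] $\E[W(z)\mid g]=0$, and $\E[W(z)^2\mid g]\dequ\sum_r\lambda_rA_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $z$, we have $W(z)\sim N(0,\|z\|^2)$, which proves (a).

The covariance operator has trace $\E\|z\|^2$, so by F3 it has an orthonormal eigenbasis $(\phi_r)$. The coordinates $\zeta_r=\langle z,\phi_r\rangle$ are centered and uncorrelated, with variances $\lambda_r$. The series $z=\sum_r\zeta_r\phi_r$ converges in mean square, and by (a) so does $W(z)=\sum_r\zeta_rW(\phi_r)$. Its first two conditional moments are therefore the $L^1$-limits of those of the partial sums. Since the $W(\phi_r)$ are functions of $g$, we get
\[
 \E[W(z)\mid g]=0,\qquad \E[W(z)^2\mid g]=\sum_r\lambda_rW(\phi_r)^2 .
\]
The $W(\phi_r)$ are i.i.d.\ $N(0,1)$, because every finite combination $\sum_ra_rW(\phi_r)=W(\sum_ra_r\phi_r)$ is $N(0,\sum_ra_r^2)$.
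\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the standardization.} Let $c_i$ be the $i$-th column of $(GDG^\top)^{-1/2}G$, so that $c_i^\top c_j=h_{ij}$. Define the $qp\times p$ matrices $L_{ni}(t)=n_i^{-1/2}c_i\otimes\Omega_n^{-1/2}(t)$ and the centered processes
\[
 z_n(t)=\sum_iL_{ni}(t)\sqrt{n_i}\,\bar x_i(t),\qquad
 w_n(t)=\sum_iL_{\tau i}(t)\sqrt{n_i}\,\bar x_i(t).
\]
Then $|z_n(t)|^2=\sum_{i,j}h_{ij}\bar x_i(t)^\top\Omega_n^{-1}(t)\bar x_j(t)$, so $T_{n,0}^*=\|z_n\|^2$. By independence of the samples,
\begin{gather}
 \E[z_n(s)z_n(t)^\top]=\sum_i(c_ic_i^\top)\otimes\Gamma_i^*(s,t)=\Sigma_n(s,t),\label{eq:cov}\\
 \E|z_n(t)|^2=\sum_ih_{ii}\tr[\Gamma_i^*(t,t)]=\tr[\Omega_n^{-1}(t)\Omega_n(t)]=p.\label{eq:trace}
\end{gather}
In the same way, $w_n$ has covariance function $\Sigma_\tau$ for every $n$, and
$\E|w_n(t)|^2=\sum_i\E|L_{\tau i}(t)x_{i1}(t)|^2=p$. Thus Lemma~\ref{lem:W} applies to $z_n$, to $w_n$, and to each $\xi_{ij}=L_{\tau i}x_{ij}$.

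As a function of $(n_1,\ldots,n_k)\in(0,\infty)^k$, the matrix $L_{ni}(t)$ is continuous and is unchanged by a common rescaling of its arguments. So $L_{ni}(t)\to L_{\tau i}(t)$ by C2, and
\[
 \E|z_n(t)-w_n(t)|^2=\sum_i\E\big|[L_{ni}(t)-L_{\tau i}(t)]x_{i1}(t)\big|^2\to0 .
\]
The left side is at most $4p$. Bounded convergence on $\calT$ and Lemma~\ref{lem:W}(a) give
\begin{equation}\label{eq:close}
 \E[W(z_n)-W(w_n)]^2=\E\|z_n-w_n\|^2\to0 .
\end{equation}

\medskip\noindent
\emph{Step 2: the limit.} We have
\[
 W(w_n)=\sum_i n_i^{-1/2}\sum_{j=1}^{n_i}W(\xi_{ij}).
\]
Given $g$, the real variables $W(\xi_{ij})$ are independent, and identically distributed within each group. By Lemma~\ref{lem:W}, for almost every $g$ they have mean zero and finite variance. Hence
$V=\E[W(w_n)^2\mid g]=\sum_i\E[W(\xi_{i1})^2\mid g]$
does not depend on $n$, and $V\dequ Q_\tau$ by Lemma~\ref{lem:W}(b). Applying F1 in each group and multiplying, we obtain $\E[e^{\ii uW(w_n)}\mid g]\to e^{-u^2V/2}$ almost surely. Lemma~\ref{lem:W}(a), (\ref{eq:close}) and bounded convergence now yield, for every real $u$,
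\[
 \E e^{-u^2T_{n,0}^*/2}=\E e^{\ii uW(z_n)}=\E e^{\ii uW(w_n)}+o(1)\longrightarrow\E e^{-u^2V/2}.
\]
By F2, $T_{n,0}^*\convL Q_\tau$.

By (\ref{eq:close}) and the Cauchy--Schwarz inequality, $W(z_n)^2-W(w_n)^2\to0$ in $L^1$. So $\E[W(z_n)^2\mid g]$, which has the law of $Q_n$ by Lemma~\ref{lem:W}(b), tends to $V$ in $L^1$. Thus $Q_n\convL Q_\tau$ as well. The distribution function of $Q_\tau$ is continuous, since $\sum_r\lambda_{\tau r}=(b-a)p>0$ forces one of its independent summands to have a density. Convergence to a continuous distribution function is uniform, and (\ref{eq:limit}) follows.

\medskip\noindent
\emph{Step 3: the cumulants.} The series $Q_n$ converges in $L^3$, because $\sum_r\lambda_{nr}=\E\|z_n\|^2=(b-a)p$. Cumulants add over independent terms, so $\calK_m(Q_n)=\calK_m(A_1)\sum_r\lambda_{nr}^m$, where $\calK_m(A_1)=1,2,8$ for $m=1,2,3$. This settles $m=1$. For $m=2,3$, regard $\Sigma_n$ as an operator. Then
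\[
 \sum_r\lambda_{nr}^m=\E\langle z_n,\Sigma_n^{m-1}z_n\rangle=\tr(\underbrace{\Sigma_n\cdots\Sigma_n}_{m})
 =\sum_{i_1,\ldots,i_m}h_{i_1i_2}\cdots h_{i_mi_1}\tr(\Gamma_{i_1}^*\cdots\Gamma_{i_m}^*).
\]
The first equality is read off in the eigenbasis, and the second is Fubini's theorem. The third follows from (\ref{eq:cov}) and $\tr(c_{i_1}c_{i_1}^\top\cdots c_{i_m}c_{i_m}^\top)=h_{i_1i_2}\cdots h_{i_mi_1}$. All the integrals converge absolutely, since (\ref{eq:trace}) and the Cauchy--Schwarz inequality bound $\E(|z_n(s)||z_n(t)|)$ by $p$ and the entries of $\Gamma_i^*(s,t)$ by $p/h_{ii}$. This proves (\ref{eq:cumulants}). The same computation with $w_n$ in place of $z_n$ gives the cumulants of $Q_\tau$.
\end{proof}

\end{document}
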